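# The Exact Data Length for Hankel-Based Steering of Generic Bilinear Systems from a Random Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise-free data the Hankel-based optimal control problem of Yuan and Cortés needs in order to be feasible. Consider a bilinear system with $n$ states and $m$ inputs, a horizon $T\ge2$, and one experiment of length $L$. For almost every drift matrix, all input and bilinear matrices, and almost every experiment, we show that the problem is infeasible for almost all endpoints when $L<(mn+1)T+2n-1$. From this length on, it is feasible for all small endpoints, provided the linear part is controllable in $T$ steps. We also compute the dimension of the set of admissible coefficients at every length. When $L\le(mn+1)T-2$, the data represents only its own windows and the zero trajectory. Up to a number of samples independent of $T$, this last conclusion extends to every system with controllable linear part, again for almost every experiment.

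## I. Introduction

Direct data-driven control builds new trajectories by superposing windows of a recorded one. For a linear system every superposition is a trajectory, so even a short record is useful. For a nonlinear system the coefficients must satisfy consistency constraints. A rank condition guarantees that all trajectories survive these constraints, but it says nothing about shorter records. This paper describes what shorter records can do for bilinear systems.

*Literature Review.* Willems' fundamental lemma [1] parametrizes the trajectories of a linear system by a Hankel matrix. Yuan and Cortés [2] extend it to bilinear systems and rewrite point-to-point optimal control in terms of data. Their rank condition, $T$-persistence of excitation, requires $L\ge(mn+m+1)T+n-1$. They leave open weaker data conditions and implementations that run while data accumulates. Related nonlinear representations [3]–[5] also assume that the lifted data is sufficiently rich. Shortest experiments are known for linear identification [6], and bilinear identification is surveyed in [7].

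The closest mathematical result is the generalized trisecant lemma [8, Thm. 4.6.14], see also [9]. It says that the span of at most $\operatorname{codim}X$ general points of an irreducible nondegenerate complex projective variety $X$ meets $X$ only in those points. It does not apply here, because consecutive windows share all but one input sample and are far from general points. Sufficient uniqueness conditions for tensor decompositions with Hankel factors appear in [10], without the nonlinear dynamics that ties our two factors together.

Our proofs borrow four ideas: scaling an experiment toward an equilibrium [11], exploiting the freedom in the newest input [12], following roots along geometric progressions as in the theory of $q$-difference equations [13], and moving a variety by a generic group element [14].

*Statement of Contributions.* For $T\ge2$, almost every drift matrix, and almost every experiment, Theorem IV.3 gives the following description.

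| Length | What the data provides |
|---|---|
| $L\le(mn+1)T-2$ | only the recorded windows and zero |
| $L\ge(mn+1)T-1$ | a coefficient set of dimension $L+1-(mn+1)T$ |
| $L\le(mn+1)T+2n-2$ | infeasibility for almost all endpoints |
| $L\ge(mn+1)T+2n-1$ | feasibility for all small endpoints, if the linear part is controllable in $T$ steps |

For such systems and random experiments, no weaker data condition for the optimization in [2] can therefore save as much as a fraction $1/(n+1)$ of the samples. This holds even if optimality is abandoned. Theorem V.2 extends the first row to every system with controllable linear part, at a loss of $O(mn^5)$ samples.

## II. Problem Formulation

Consider the system
$$x_{s+1}=Ax_s+Bu_s+N(x_s\otimes u_s),\tag{1}$$
with $x_s\in\mathbb R^n$ and $u_s\in\mathbb R^m$. An *experiment* is a tuple $(x_0,u_0,\dots,u_{L-1})$. Given $T\ge2$, it has $K=L-T+1\ge1$ windows. For $\alpha=(\alpha_0,\dots,\alpha_{K-1})$, set
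$$\bar x_t=\sum_k\alpha_kx_{k+t},\qquad \bar u_t=\sum_k\alpha_ku_{k+t}.$$
Problem (P2) of [2] minimizes a quadratic cost of $(\bar x,\bar u)$, subject to prescribed endpoints $(\bar x_0,\bar x_T)$ and
$$\Phi_t(\alpha):=\bar x_t\bar u_t^\top-\sum_k\alpha_kx_{k+t}u_{k+t}^\top=0,\qquad0\le t<T.\tag{2}$$
Summing (1) over the windows shows that (2) makes $(\bar x,\bar u)$ a trajectory.

Let $\mathcal A\subset\mathbb C^K$ be the solution set of (2). It contains the *trivial points* $0,e_0,\dots,e_{K-1}$, where the $e_k$ are the unit vectors. The endpoints for which (P2) is feasible form the set
$$\mathcal E=\{(\bar x_0,\bar x_T):\alpha\in\mathcal A\cap\mathbb R^K\}.$$
Our goal is to describe $\mathcal A$ and $\mathcal E$ as $K$ grows. Statements for almost every experiment hold with probability one whenever the experiment has a joint density.

We work over $\mathbb C$. *Generic* means outside a proper algebraic subset, and $\dim\emptyset=-\infty$. We use three standard facts [15].

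- **(F1)** If affine subspaces of codimension at least $c$ are parametrized algebraically by a set of dimension $d$, then those through a generic point have parameters in a set of dimension at most $d-c$.
- **(F2)** Intersecting an algebraic cone with a subspace of codimension $c$ lowers its dimension by at most $c$. In a closed algebraic family of cones, an upper bound on the dimension is a Zariski-open condition.
- **(F3)** A constructible set that misses a Euclidean ball lies in a proper algebraic subset, whose real points have measure zero.

## III. Relations Among Dilated Polynomials

In this section, we bound the set of coefficients at which the linear map underlying (2) loses rank. Identify $\alpha$ with the polynomial $\alpha(\lambda)=\sum_k\alpha_k\lambda^k$. Fix nonzero numbers $\zeta_1,\dots,\zeta_n$, put $\zeta_0=1$, and let $\mathcal T\subset\{0,\dots,T-1\}$ have $\Theta\ge1$ elements. For a scalar signal $v\in\mathbb C^L$, define
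$$(C(\alpha)v)_{j,t}=\sum_k\alpha_k\zeta_j^kv_{k+t},\qquad0\le j\le n,\ t\in\mathcal T.$$
On vector signals, $C(\alpha)$ acts channel by channel.

Let $\mathcal P=\operatorname{span}\{\lambda^t:t\in\mathcal T\}$, paired with $\mathbb C^{\mathcal T}$ through coefficients by $\langle\cdot,\cdot\rangle$. The annihilator of $\operatorname{Im}C(\alpha)$ is
$$\mathcal R(\alpha)=\Big\{p\in\mathcal P^{n+1}:\sum_{j=0}^np_j(\lambda)\alpha(\zeta_j\lambda)=0\Big\}.$$
Thus $\dim\mathcal R(\alpha)=\delta$ means that $C(\alpha)$ has rank $r=(n+1)\Theta-\delta$. Finally, let
$$H=\{\alpha:\alpha(\zeta_1)=\dots=\alpha(\zeta_n)=0\}.$$

**Lemma III.1** *(Dimension of the rank-deficient coefficients):* For $\delta\ge1$, let $\Sigma_\delta=\{\alpha\ne0:\dim\mathcal R(\alpha)\ge\delta\}$.

(i) For $\zeta_j=2^j$, and also for generic $\zeta$,
$$\dim\Sigma_\delta\le n\Theta-\delta+1,\qquad\dim(\Sigma_\delta\cap H)\le n\Theta-\delta+1-n.$$

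(ii) Let $\Theta\ge2$ and let $\zeta$ be generic. For every $j$ and every subspace $\mathcal P'\subset\mathcal P$ of codimension two, both bounds drop by one if $\mathcal R(\alpha)$ is replaced by $\{p\in\mathcal R(\alpha):p_j\in\mathcal P'\}$.

*Proof.* Take $\zeta_j=2^j$ first. A *string* of length $\ell$ is a set $\{a,2a,\dots,2^{\ell-1}a\}$ with $a\neq0$. Given $0\le k\le n\Theta$, choose $\lfloor k/n\rfloor$ generic strings of length $n$ and one of length $k\bmod n$. If $k\ge n$, replace the first by $\{\zeta_1,\dots,\zeta_n\}$. Let $b_j\le\Theta$ count the strings of length at least $j$, so that $\sum_{j=1}^n b_j=k$.

Suppose $\alpha\ne0$ vanishes on all the strings. Continue a string of length $\ell$ to the first point $a'$ with $\alpha(a')\ne0$, which takes at most $K$ steps. If $p\in\mathcal R(\alpha)$ has $p_{j+1}=\dots=p_n=0$ and $1\le j\le\ell$, evaluating the relation at $2^{-j}a'$ gives $p_j(2^{-j}a')=0$.

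These $b_j$ conditions on $p_j$ are independent. Indeed, evaluation at a nonzero point is a nonzero functional on $\mathcal P$, all strings but at most one are generic, and each has finitely many possible continuations. Moreover, $p_1=\dots=p_n=0$ forces $p_0=0$. Filtering by the last nonzero entry of $p$ gives
$$\dim\mathcal R(\alpha)\le\sum_{j=1}^n(\Theta-b_j)=n\Theta-k.\tag{3}$$

With $k=0$, this shows that $\Sigma_\delta$ is empty for $\delta>n\Theta$. Otherwise take $k=n\Theta-\delta+1$. The strings define a subspace of codimension at most $k$ that misses $\Sigma_\delta$. If $k\ge n$, this subspace lies in $H$ with codimension at most $k-n$. If $k<n$, then (3) for the single string $\{\zeta_1,\dots,\zeta_n\}$ shows that $\Sigma_\delta\cap H$ is empty. Now (F2) gives (i).

For (ii) with $j=n$, take $k=n\Theta-\delta$ instead, so that $b_n\le\Theta-1$. The polynomial $p_n$ lies in $\mathcal P'$ and vanishes at $b_n$ points, of which at most one is not generic. It therefore ranges over a space of dimension at most $\Theta-b_n-1$. This improves (3) by one, and the rest is unchanged. The case $j=0$ follows by reversing the order of the indices and continuing the strings downward. The other cases follow by permuting $\zeta_1,\dots,\zeta_n$.

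Each bound thus holds at some $\zeta$. It holds for generic $\zeta$ by (F2), uniformly in $\mathcal P'$ because the Grassmannian is projective. ∎

## IV. Exact Thresholds for Almost Every Drift

Here we solve (2) in the limit of small inputs and then perturb. Solutions may escape to infinity in this limit, so we work in projective space. Throughout the section, $A=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$ after a complex change of coordinates, and $\zeta$ is generic. The conditions on $\zeta$ depend only on $n,m,T,K$, and include that $1,\zeta_1,\dots,\zeta_n$ are distinct and nonzero. We take $\mathcal T=\{0,\dots,T-1\}$.

### A. The small-input limit

With $z_s=[1;x_s]$ and $D=\operatorname{diag}(1,A)$, the dynamics reads $z_{s+1}=Dz_s+\hat N(z_su_s^\top)$. Here $\hat N$ is linear and its entry of index $0$ vanishes. Define
$$W_t(\alpha)=\sum_k\alpha_kz_{k+t}u_{k+t}^\top,$$
so that (2) is equivalent to $W_t=[1;\bar x_t]\bar u_t^\top$. For $\chi\in\mathbb C^{n+1}$ and an input sequence $\nu$, let
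$$\chi_0=\chi,\qquad\chi_{t+1}=D\chi_t+\hat N(\chi_t\nu_t^\top).\tag{4}$$
Let $Y$ be the closure of the image of $\psi(\chi,\nu)=(D^{-t}\chi_t\nu_t^\top)_{t<T}$. The map $\psi$ is linear in $\chi$, so $Y$ is an irreducible cone with
$$\dim Y\le n+1+mT.$$
We have $\psi=\chi\otimes\nu+O(\|\nu\|^2)$, with no error in row $0$. Letting $\varepsilon\to0$ in $\psi(\chi/\varepsilon,\varepsilon\nu)$ shows that $Y$ contains every $\chi\otimes\nu$. In particular, $Y$ spans its ambient space.

Take $x_0=(g_1,\dots,g_n)$ and $u=\varepsilon v$. The matrices $\tilde W_t=\varepsilon^{-1}D^{-t}W_t$ are polynomial in $(\varepsilon,g,v)$. Let $\mathcal Z\subset\mathbb P^K$ consist of the points $[h:\alpha]$ with
$$\operatorname{rank}\big[\,D^{-t}[h;\bar x_t]\ \ \tilde W_t\,\big]\le1\quad(0\le t<T),\qquad\tilde W\in Y.\tag{5}$$
For $\varepsilon\ne0$, the set $\mathcal Z$ depends only on the experiment, and its chart $h=1$ is $\mathcal A$. At $\varepsilon=0$,
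$$D^{-t}[h;\bar x_t]=G\xi,\qquad\tilde W=G\,C(\alpha)v,$$
where $G=\operatorname{diag}(g_0,\dots,g_n)$, $g_0=1$, and $\xi=(h,\alpha(\zeta_1),\dots,\alpha(\zeta_n))$.

**Proposition IV.1** *(The limit has only trivial solutions):* Let $K<mnT$ and $\varepsilon=0$. For all $B,N$ and generic $(g,v)$, the only points of $\mathcal Z$ are $[1:0]$ and the $[1:e_k]$.

*Proof.* Put $\gamma_k=(\zeta_j^k)_{j=0}^n$ and $\gamma_*=(1,0,\dots,0)$. For generic $\zeta$, any $n+1$ or fewer of these vectors are independent. Up to the factor $G$, the matrix in (5) for $t=0$ is
$$\Big(h-\sum_k\alpha_k\Big)\gamma_*[1\ \ 0]+\sum_k\alpha_k\gamma_k[1\ \ v_k^\top].$$
Suppose $\alpha$ has at most $n$ nonzero entries. Since the $v_k$ are distinct and nonzero, rank one leaves a single nonzero term, and the point is trivial.

From now on, $\alpha$ has more than $n$ nonzero entries. The entries of $\Gamma(\lambda)=(\alpha(\zeta_j\lambda))_{j=0}^n$ are then independent polynomials. Consequently:

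**(a)** The entries of a nonzero $p\in\mathcal R(\alpha)$ span a space of dimension at least two.

Let $S$ be an irreducible component of the set of such $\alpha$ with $\dim\mathcal R(\alpha)=\delta$. In Case 2 below, we intersect this set with $H$ before taking components. There are finitely many $S$, and $\mathcal R(\alpha)$ is a vector bundle over each. For $\delta\ge1$, call $S$ *extremal* if it attains the relevant bound in Lemma III.1(i). Lemma III.1(ii) gives:

**(b)** If $S$ is extremal, there is no $j$ for which all $p_j$, with $p\in\mathcal R(\alpha)$ and $\alpha\in S$, lie in one subspace of codimension two. In particular, $S_0=\{\alpha\in S:p_0=0\text{ for all }p\in\mathcal R(\alpha)\}$ is a proper closed subset of $S$.

*Case 1: $\xi\ne0$.* By (5), each channel of $C(\alpha)v$ lies in $\xi\otimes\mathbb C^T$. The number of independent linear conditions on each channel of $v$ is
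$$r'=\dim\{p^\top\Gamma:p\in\mathcal P^{n+1},\ \xi^\top p=0\}=nT-\delta+\rho,$$
where $\rho$ is the rank of $p\mapsto\xi^\top p$ on $\mathcal R(\alpha)$. Taking polynomial multiples of a nonzero constant vector annihilated by $\xi$ shows that $r'\ge T$.

The points $[h:\alpha]$ with $\alpha\in S$ form an irreducible set of dimension $\dim S$. By (F1), it suffices to show that each level set of $\rho$ has dimension less than $mr'$. If $\delta=0$, this follows from $K<mnT$. If $\delta\ge1$ and $m\ge2$, it follows from
$$mr'\ge r'+2\ge nT-\delta+2>\dim S.$$

Let $m=1$. Then $r\le L\le(n+1)T-2$, so $\delta\ge2$. If $S$ is not extremal, we need $\{\rho=0\}$ to have codimension at least one. If $S$ is extremal, we need it to have codimension at least two, and we need $\rho\ge2$ somewhere.

The dilations $\alpha(\lambda)\mapsto\alpha(\mu\lambda)$, $\mu\neq0$, form a connected group and hence preserve $S$. We may therefore compute codimensions after pulling back by
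$$(\eta,\mu,\alpha)\mapsto\big(\eta+\alpha(\mu),\ \alpha(\mu\,\cdot)\big),$$
which is an automorphism of $\mathbb C\times\mathbb C^*\times S$ followed by a projection. Under this map, $\rho$ becomes the rank of
$$p\mapsto\Gamma(\mu)^\top p+\eta p_0\quad\text{on }\mathcal R(\alpha).\tag{6}$$

Fix $\alpha$ and a nonzero $p\in\mathcal R(\alpha)$. By (a), the constant vectors annihilating $p$ span, together with $\gamma_*$, a proper subspace. This subspace contains $\Gamma(\mu)$ for only finitely many $\mu$. So $\rho=0$ is possible for only finitely many $\mu$. If $\alpha\notin S_0$, each of them allows at most one $\eta$. Together with (b), this proves both codimension bounds.

Now fix $\alpha\notin S_0$. If $p\mapsto p_0$ has rank at least two, then so does (6) for large $\eta$. Otherwise, since $\delta\ge2$, there are relations $p,p'$ with $p_0\ne0$, $p'\ne0$, and $p_0'=0$. Take $\eta=1$ and $\mu\neq0$ with $p_0(\mu)\ne0$ and $\Gamma(\mu)^\top p'\ne0$. The image of $p'$ is a nonzero polynomial vanishing at $\lambda=\mu$, whereas the image of $p$ equals $p_0(\mu)$ there. Hence $\rho\ge2$.

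*Case 2: $\xi=0$.* Now $h=0$, $\alpha\in H$, and
$$C(\alpha)v=G^{-1}y\quad\text{for some }y\in Y.\tag{7}$$
The solutions $(\alpha,y)$ are invariant under scaling, so it suffices to prove that there are finitely many. For fixed $(\alpha,y,g)$, equation (7) is either unsolvable or imposes $mr$ conditions on $v$.

If $\delta=0$, then $\dim S+\dim Y\le(K-n)+(n+1+mT)\le mr$, and (F1) applies. If $\delta\ge1$, then
$$1\le\dim S\le r-T+1-n,$$
so $r>T$. For each $\alpha$, equation (7) confines $y$ to a proper linear section of $Y$, of dimension at most $n+mT$. The candidate pairs thus have dimension at most $r-T+1+mT$. This is at most $mr$ when $m\ge2$.

Let $m=1$, so that $\delta\ge2$ and $\dim(S\times Y)\le r+2$. Since $Y$ is a cone, we may let $g_0$ vary too. Equation (7) is linear in $(v,1/g_0,\dots,1/g_n)$ and has rank $r+\kappa$, where $\kappa$ is the rank of
$$p\mapsto\big(\langle p_j,y_j\rangle\big)_{j=0}^n\quad\text{on }\mathcal R(\alpha),$$
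and $y_j$ is row $j$ of $y$. By (F1), it suffices to prove that $\dim\{\kappa=i\}\le r+i$ for $i=0,1$.

For every $\alpha$ there is a point of $Y$ with $\kappa\ge2$. To see this, take independent relations $p,p'$ and $y=(1,\dots,1)\otimes\nu$. If $\kappa\le1$ for all $\nu$, then
$$\langle p_i,\nu\rangle\langle p_j',\nu\rangle=\langle p_i',\nu\rangle\langle p_j,\nu\rangle\quad\text{for all }i,j,\nu.$$
By (a) and unique factorization, $p'$ is a multiple of $p$, a contradiction. So $\{\kappa\le1\}$ has fibers of dimension at most $n+T$ over $S$. This settles $i=1$. It also settles $i=0$ when $S$ is not extremal, and over $S_0$ when it is.

It remains to bound $\{\kappa=0\}$ for extremal $S$ and $\alpha\notin S_0$. We split according to the position of $y$.

First, the closure of $Y\setminus\operatorname{Im}\psi$ has dimension at most $n+T$. Its components of smaller dimension contribute at most $r$. On a component $Y_1$ of dimension $n+T>n+1$, the values of some row $y_j$ span at least two dimensions. By (b), $\kappa$ is not identically zero on $S\times Y_1$. Its zero set there has dimension at most $r$.

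Second, let $y=\psi(\chi,\nu)$ and choose $p\in\mathcal R(\alpha)$ with $p_0\ne0$. Writing $\chi^j$ for the entries of $\chi$, the polynomials $f_j=\langle p_j,y_j\rangle$ satisfy
$$f_0=\chi^0\langle p_0,\nu\rangle,\qquad f_j=\chi^j\langle p_j,\nu\rangle+O(\|\nu\|^2).$$
A common irreducible factor would be $\chi^0$ or $\langle p_0,\nu\rangle$. Being homogeneous in $\nu$, it would divide every $\chi^j\langle p_j,\nu\rangle$. Every $p_j$ would then be a scalar multiple of $p_0$, contradicting (a). The common zeros therefore have dimension at most $n+T-1$, and adding $\dim S$ gives at most $r$. ∎

### B. From the limit to the thresholds

We next record the nondegeneracy that lets us perturb the limit.

**Lemma IV.2** *(Differentials at the trivial points):*

(i) For generic $(g,v)$ and $\varepsilon=0$, the differential of $\Phi/\varepsilon$ with respect to $\alpha$ has rank $\min\{K,mnT\}$ at every trivial point.

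(ii) Suppose $K\ge mnT+2n$ and $\mathcal C=[A^{T-1}B\ \cdots\ B]$ has rank $n$. For a generic experiment, $\alpha\mapsto(\bar x_0,\bar x_T,\Phi)$ is a submersion at $0$.

*Proof.* It suffices to exhibit a nonzero minor. Take distinct nonzero $\theta_1,\dots,\theta_{mT}$ and assign $T$ of them to each channel. Let that channel of $v_s$ be the sum of the corresponding terms $c_a\theta_a^s$. The stacked window is then
$$\mathbf v_k=[v_k;\dots;v_{k+T-1}]=P\,(c_a\theta_a^k)_a,$$
with $P$ invertible and independent of $c$.

For (i), index the trivial point $0$ by $*$ and give it the zero window. The derivative of $\Phi_t$ at $e_k$ in the direction $e_l-e_k$ is $-(x_{l+t}-x_{k+t})(u_{l+t}-u_{k+t})^\top$. At $\varepsilon=0$, we thus need the rank of the $K$ vectors $(x_l-x_k)\otimes(\mathbf v_l-\mathbf v_k)$, $l\ne k$.

Choose $\zeta_j=2^j$, $\theta_a=2^{na}$, and $g_j=c_a=1$. Put $\sigma_l=2^l$ and $\sigma_*=0$. After removing $P$, the coordinates are
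$$(\sigma_l^j-\sigma_k^j)(\sigma_l^{na}-\sigma_k^{na}),\qquad1\le j\le n,\quad1\le a\le mT.$$
Dividing by $(\sigma_l-\sigma_k)(\sigma_l^n-\sigma_k^n)\ne0$ leaves one polynomial in $\sigma_l$ of each degree $0,\dots,mnT-1$. Vandermonde's determinant gives the claim.

For (ii), we may assume $K=mnT+2n$. By (1), the Jacobian is row equivalent to the matrix whose column $k$ stacks $x_k$, $\mathcal C\mathbf u_k$, and the products $x_{k+t}\otimes u_{k+t}$. After invertible row operations and the limit $\varepsilon\to0$, this column becomes
$$\big[(\zeta_j^k)_j;\ \ \mathcal CP(c_a\theta_a^k)_a;\ \ (\zeta_j^k\theta_a^k)_{j,a}\big],\qquad1\le j\le n.$$
Choose $\theta$ so that all the numbers $\zeta_j$, $\theta_a$, $\zeta_j\theta_a$ are distinct. Let $J$ index $n$ independent columns of $\mathcal CP$. In the determinant, the coefficient of $\prod_{a\in J}c_a$ is the corresponding minor of $\mathcal CP$ times a Vandermonde determinant, and is nonzero. ∎

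**Theorem IV.3** *(Exact data thresholds):* For almost every $A\in\mathbb R^{n\times n}$, all $m,K\ge1$ and $T\ge2$, all real $B,N$, and almost every experiment, the following hold.

(i) If $K<mnT$, then $\mathcal A$ consists of the trivial points.

(ii) If $K\ge mnT$, then $\dim\mathcal A=K-mnT$. Near $0$, its real points form a manifold of this dimension.

(iii) If $K<mnT+2n$, then $\mathcal E$ has measure zero in $\mathbb R^{2n}$.

(iv) If $K\ge mnT+2n$ and $[A^{T-1}B\ \cdots\ B]$ has rank $n$, then $\mathcal E$ contains a neighborhood of the origin.

*Proof.* The countably many genericity conditions on the eigenvalues exclude a null set of matrices $A$.

For (i), fix $(g,v)$ satisfying Proposition IV.1 and Lemma IV.2(i). Suppose $\mathcal Z$ had nontrivial points along a sequence of parameters tending to $(0,g,v)$. By compactness of $\mathbb P^K$, a subsequence would converge to a trivial point. In the chart $h=1$, however, $\Phi/\varepsilon$ is injective on a fixed neighborhood of that point for all nearby parameters, and it vanishes at the point itself. This is a contradiction. So $\mathcal Z$ has only trivial points on a Euclidean open set of complex experiments. By (F3), the same holds for almost every real experiment.

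For (ii), Lemma IV.2(i) implies that, for almost every experiment, $\Phi$ is a submersion at each trivial point. Near these points, the real and complex solution sets are manifolds of dimension $K-mnT$. Suppose a component of $\mathcal A$ had larger dimension. Its projective closure lies in $\mathcal Z$ and meets the subspace $\{\alpha_k=0:k\ge mnT-1\}$, whose codimension is $K-mnT+1$. The previous paragraph, applied to the first $mnT-1$ windows, shows that the intersection consists of trivial points. This contradicts the local dimension there.

For (iii), note that $\mathcal E$ lies in a linear image of a variety of dimension less than $2n$. Finally, (iv) follows from Lemma IV.2(ii) and the real submersion theorem. ∎

**Remark IV.4** *(Failure of superposition):* The residual of $(\bar x,\bar u)$ in (1) is $N$ applied to $\Phi_t$, up to sign. If $m=1$ and $N$ is invertible, (2) is therefore necessary for a combination of windows to be a trajectory. In this case, no other constraint that admits only true trajectories can lower the thresholds. ▷

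## V. A Lower Bound for Every Controllable Linear Part

Theorem IV.3 does not identify its exceptional matrices. We now assume only that $(A,B)$ is controllable, which is the hypothesis for experiment design in [2]. We first prove a dimension bound independent of $T$, and then use causality to exclude all nontrivial solutions. The map $W$ and the recursion (4) remain defined for arbitrary $A$. Put $d=(n+1)(n+2)$.

**Proposition V.1** *(Horizon-independent dimension bound):* Let $(A,B)$ be controllable. Let $\mathcal T=\{0,\dots,t_0-1\}\cup\mathcal N$, where $0\le t_0\le T$ and $\mathcal N\subset\{t_0,\dots,T-1\}$ is a union of disjoint intervals with at least $n^2$ elements each. Assume $K\le mn|\mathcal T|$ and fix $k<K$. For a generic experiment, the solutions of
$$\Phi_t(\alpha)=0\ \ (t<t_0),\qquad W_t(\alpha-e_k)=0\ \ (t\in\mathcal N)\tag{8}$$
form a set of dimension at most $d$.

*Proof.* Let $Y'$ be the closure of the set of arrays equal to $\chi_t\nu_t^\top$ for $t<t_0$, with $\chi_t$ as in (4), and equal to zero on $\mathcal N$. It is a cone of dimension at most $n+1+mt_0$. Write $W=(W_t)_{t\in\mathcal T}$. The cone at infinity of the solution set of (8) has the same dimension as that set and lies in $W^{-1}(Y')$. By (F2), it suffices to find one complex experiment with $\dim W^{-1}(Y')\le d$.

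Choose $F$ so that $A+BF$ has eigenvalues $\zeta_j=2^j$, with eigenvectors $a_j$, and put $b_j=Fa_j$. The signals $x_s^\circ=\sum_{j=1}^n\zeta_j^sa_j$ and $u_s^\circ=Fx_s^\circ$ form a trajectory of the linear part. Given $v$, let $x_0'=0$ and $x_{s+1}'=Ax_s'+Bv_s$. The experiment $x_0=\varepsilon^2x_0^\circ$, $u=\varepsilon^2u^\circ+\varepsilon^3v$ produces
$$x=\varepsilon^2x^\circ+\varepsilon^3x'+O(\varepsilon^4).$$

Restrict $\alpha$ to $H'=\{\alpha:\alpha(2^i)=0,\ 1\le i\le2n\}$. This removes the contributions of $u^\circ$ and $x^\circ u^{\circ\top}$ to $W$. With $\Delta_\varepsilon=\operatorname{diag}(\varepsilon^{-3},\varepsilon^{-5}I)$, the map $\Delta_\varepsilon W_t$ converges on $H'$ to
$$W_t'=\Big[U_{0,t}^\top;\ \sum_{j=1}^n\big(a_jU_{j,t}^\top+X_{j,t}b_j^\top\big)\Big],$$
where
$$U_{j,t}=\zeta_j^t(C(\alpha)v)_{j,t},\qquad X_{j,t}=\sum_i\alpha_i\zeta_j^{i+t}x_{i+t}'.$$
Let $Y''$ be the fiber at $\varepsilon=0$ of the closure of the family $\Delta_\varepsilon Y'$. It is a cone independent of $v$, with $\dim Y''\le\dim Y'$.

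The $a_j$ are independent, and $X_{j,t+1}=\zeta_j(AX_{j,t}+BU_{j,t})$. On each interval of $\mathcal T$, the array $U$ is therefore a fixed linear function of $W'$ and of the $n^2$ initial entries of $X$. Put $\Theta=|\mathcal T|$. The condition $W'\in Y''$ confines $C(\alpha)v$ to a fixed set of dimension at most
$$n+1+mt_0+n^2+|\mathcal N|\le m\Theta+q,\qquad q=n^2+n+1.$$

We apply (F1) to each rank stratum of $C(\alpha)$, with $v$ generic. The full-rank stratum contributes dimension at most $K+m\Theta+q-m(n+1)\Theta\le q$. Any other stratum of nonzero $\alpha$ has rank $r\ge\Theta$. By Lemma III.1(i), it contributes at most
$$(r-\Theta+1)+m\Theta+q-mr\le q+1.$$
By (F2), the bound $q+1$ persists on $H'$ for small $\varepsilon\ne0$. Removing the restriction to $H'$ gives $q+1+2n=d$. ∎

**Theorem V.2** *(Short records represent only themselves):* Let $(A,B)$ be controllable, let $N$ be arbitrary, and suppose
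$$K\le mn\big(T-3(n+1)^4\big).$$
Then $\mathcal A$ consists of the trivial points for almost every experiment. The same holds for $x_0=0$ and almost every input.

*Proof.* Let $\mathbb F$ be the field generated by the entries of $A,B,N$. Since it is countable, almost every experiment has algebraically independent entries over $\mathbb F$. Such an experiment satisfies every instance of Proposition V.1, because the exceptional sets are constructible, defined over $\mathbb F$, and not dense. We prove the claim for these experiments under the weaker assumption $K\le mn(T-c)$, where $c=3n^2(d+1)$.

Suppose $\alpha\in\mathcal A$ is nontrivial. Let $k$ be its last nonzero index, and let $l\le k$ be the last nonzero index of $\beta=\alpha-e_k$. The field $\mathbb F_s=\mathbb F(x_0,u_0,\dots,u_{s-1})$ contains the entries of $x_0,\dots,x_s$. Let $\tau(s)$ be the transcendence degree of $\mathbb F_s(\alpha)$ over $\mathbb F_s$. It is nonincreasing in $s$.

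Call $s$ *fresh* if $\tau(s+1)=\tau(s)$. By additivity of transcendence degree, this means that the entries of $u_s$ are algebraically independent over $\mathbb F_s(\alpha)$. Call $t$ *null* if $W_t(\beta)=0$. We need two observations.

**(c)** If $t$ is null, then $l+t$ is not fresh. Indeed, $\sum_{i\le l}\beta_iu_{i+t}=0$ and $\beta_l\neq0$.

**(d)** If $1\le t<T$ and both $k+t-1$ and $k+t$ are fresh, then $t$ is null.

To prove (d), note that $u_{k+t}$ enters $\Phi_t$ only through $\alpha_k(\bar x_t-x_{k+t})u_{k+t}^\top$. Freshness gives $\bar x_t=x_{k+t}$. Put $w=u_{k+t-1}$ and write
$$x_{k+t}=Ax_{k+t-1}+Mw,\qquad M=B+N(x_{k+t-1}\otimes I).$$
We have $M\ne0$, because $M$ is a polynomial in the experiment with constant term $B\ne0$. The coefficient of $w$ in $\bar x_t-x_{k+t}$ is $\beta_kM$, so $\beta_k=0$. The equation $\Phi_t=0$ becomes
$$x_{k+t}\eta^\top=\sum_{i<k}\beta_ix_{i+t}u_{i+t}^\top,\qquad\eta=\sum_{i<k}\beta_iu_{i+t}.$$
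Its quadratic term in $w$ is $\beta_{k-1}Mww^\top$, so $\beta_{k-1}=0$. Its linear term is then $Mw\eta^\top$, so $\eta=0$. Both sides vanish, which proves (d).

Let $s^*$ be the least $s$ with $\tau(s)\le d$. Proposition V.1 with $t_0=T$, restricted to coefficients supported in $\{0,\dots,k\}$, gives $s^*\le k+T$. At most $d$ times $s\ge s^*$ fail to be fresh.

Set $t_0=\max\{0,s^*-1-k\}$. Call $t\in\{t_0,\dots,T-1\}$ *good* if $t\ge t_0+2$, $t$ is null, and $l+t\le s^*-2$. The first requirement removes at most two indices. By (d), the second removes at most $2d$ more. By (c), the third removes at most $d+1$ more.

Let $\mathcal N$ be the union of the maximal runs of good indices that have at least $n^2$ elements. Every run is preceded by a removed index. Hence $\mathcal T=\{0,\dots,t_0-1\}\cup\mathcal N$ satisfies
$$|\mathcal T|\ge T-3n^2(d+1)\ge K/(mn).$$
In particular, $\mathcal T$ is nonempty, which forces $s^*\ge2$.

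Restrict (8) to vectors $e_k+\beta'$ with $\beta'$ supported in $\{0,\dots,l\}$. The resulting equations involve no input after time $s^*-2$. They define a variety over $\mathbb F_{s^*-1}$ that contains $\alpha$ and, by Proposition V.1, has dimension at most $d$. Thus $\tau(s^*-1)\le d$, contradicting the choice of $s^*$.

Finally, let $x_0=0$. By controllability, $(u_0,\dots,u_{n-1})\mapsto x_n$ is a submersion at zero. For almost every input, the entries of $(x_n,u_n,\dots,u_{L-1})$ are therefore algebraically independent over $\mathbb F$. The constraints (2) with $t\ge n$ are those of this shifted experiment with horizon $T-n$. Since $c+n\le3(n+1)^4$, the argument above applies. ∎

## VI. Examples

The first example evaluates the thresholds. The second shows that the restrictions on the system and the experiment cannot simply be dropped.

**Example VI.1** *(Size of the thresholds):* The table uses the dimensions of the two minimum-energy examples in [2]. It refers to almost every system with these dimensions and a random experiment, not to the particular matrices used there.

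| $(n,m,T)$ | Only trivial solutions | Small endpoints first feasible | Length required in [2] |
|---|---|---|---|
| $(5,1,10)$ | $L\le58$ | $L=69$ | $L\ge74$ |
| $(3,2,50)$ | $L\le348$ | $L=355$ | $L\ge452$ |

In general, the last two columns differ by $mT-n$, which is less than a fraction $1/(n+1)$ of the last. ▷

**Example VI.2** *(Exceptional systems and experiments):* If $A=I$, $B=0$, and $N=0$, the state is constant and every $\alpha$ with $\sum_k\alpha_k=1$ solves (2). Some hypothesis on the system is thus needed.

For the experiment, let $m\ge2$ and suppose the linear part is controllable in $T$ steps from the first input. Hold the other inputs at zero. For almost every $A$, Theorem IV.3(iv) with $m=1$ makes all small endpoints feasible at $L=(n+1)T+2n-1$, at the price of never using the other inputs. The lower bound therefore does not hold for every experiment. ▷

## VII. Conclusions

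For almost every drift and almost every experiment, we have found the dimension of the admissible coefficient set at each data length. When the linear part is controllable in $T$ steps, point-to-point control becomes feasible on an open set of endpoints at exactly $(mn+1)T+2n-1$ samples. A lower bound with the same leading term holds for every controllable linear part. It remains open to find the shortest specially designed experiment, to sharpen the loss in Theorem V.2, and to treat relaxed constraints with noisy data.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 2005.

[2] Z. Yuan and J. Cortés, "Data-driven optimal control of bilinear systems," arXiv:2112.15510.

[3] L. Hemelhof, I. Markovsky, and P. Patrinos, "Data-driven output matching of output-generalized bilinear and linear parameter-varying systems," arXiv:2302.12800.

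[4] M. Lazar, "From product Hilbert spaces to the generalized Koopman operator and the nonlinear fundamental lemma," arXiv:2508.07494.

[5] A. Sasfi, F. Dörfler, I. Markovsky, and J. Eising, "Data-driven control of polynomial systems using implicit methods," arXiv:2611.24600.

[6] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509.

[7] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338.

[8] H. Flenner, L. O'Carroll, and W. Vogel, *Joins and Intersections*, Springer, 1999.

[9] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," arXiv:2212.03851.

[10] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Transactions on Signal Processing*, 2017.

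[11] C. De Persis and P. Tesi, "Designing experiments for data-driven control of nonlinear systems," arXiv:2103.16509.

[12] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193.

[13] S. A. Abramov, "Rational solutions of linear difference and $q$-difference equations with polynomial coefficients," *Proc. ISSAC*, 1995.

[14] S. L. Kleiman, "The transversality of a general translate," *Compositio Mathematica*, 1974.

[15] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.
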